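# Optimality of multi-way designs without total binarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagchi and Bagchi (2020) proved that the dual $d_1^*$ of a universally optimal plan of Morgan and Uddin (1996) is M-optimal among the equireplicate multi-way designs which are totally binary. We ask whether a good design should be totally binary at all. The answer changes exactly at the D-criterion. For Kiefer's criteria $\phi_p$ with $p\le 0$, the design $d_1^*$ is optimal among all equireplicate designs. For every $p>0$ and every number of blocking factors, it is beaten by a binary equireplicate design in infinitely many settings. In particular, it need not be A- or E-optimal.

In these settings we determine asymptotically the largest possible gain over $d_1^*$ among all connected designs. For finite $p>0$ we also determine how far an optimal design is from total binarity.

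## 1 Introduction

The classical optimality results for several blocking factors, due to Kiefer (1975) and Cheng (1978), assume that these factors are mutually orthogonal. Without orthogonality, balance can be misleading. Heiligers and Sinha (1995) and Saharay (1996) improved upon Agrawal's balanced row-column designs with empty cells. Saharay's setting, a square with empty diagonal, is the two-factor case of the setting studied here. Those papers have as many treatments as rows.

When treatments are more numerous, a standard source of good designs is duality. Within the class of equireplicate block designs, A-, D- and E-optimality pass to the dual [Shah, Raghavarao and Khatri (1976)]. Bagchi and Shah (1989) proved a result of the same kind for completely crossed rows and columns [see Bailey, Cameron and Nilson (2018) for a discussion].

Bagchi and Bagchi (2020, 2021) carried this programme to non-orthogonal blocking factors and obtained three series of M-optimal designs. Two of them are optimal among all equireplicate designs. The remaining one, $d_1^*$, has $h$ blocking factors with a common set of $s$ levels, and $hs$ treatments. It was compared only with equireplicate designs which are *totally binary*: no treatment meets the same level twice, even under different factors.

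Is this restriction only a convenience of the proof? If not, what do the best designs look like? We measure the departure from total binarity by a number called the overlap [see Definition 2.2] and obtain the following answers.

- For $-1\le p\le0$ the restriction can be removed [see Theorem 4.1].
- For $0<p<\infty$ no design, equireplicate or not, exceeds the $\phi_p$-value of $d_1^*$ by more than
$$\Big(\frac{p^2(h-1)}{2(p+1)h}+o(1)\Big)\frac1s .$$
For the E-criterion the bound is $1/h+o(1)$ [see Theorem 4.2].
- When the setting is defined over a suitable proper subfield, binary equireplicate designs attain these bounds asymptotically. The overlap of a $\phi_p$-optimal design then tends to $\frac{p}{p+1}\cdot\frac{h-1}{h}$ for $0<p<\infty$, while that of $d_1^*$ tends to $0$ [see Theorem 5.2].

The third statement is the main result. It shows that the dual of a universally optimal plan can fail to be A- or E-optimal even in the equireplicate class.

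Section 2 describes the set up and Section 3 the criteria. The bounds are proved in Section 4. Section 5 contains the construction, the main theorem and a small example. A lemma on matrices of roots of unity is proved in the Appendix.

## 2 Preliminaries

**Notation 2.1.** (a) The integer $h\ge2$ is fixed. We put $s=ht+1$ with $t\ge2$, $v=hs$ and $n=s(s-1)=vt$. The symbols $O$ and $o$ refer to $s\to\infty$ with $h$ and the criterion fixed. They are uniform in the setting and the design.

(b) $J_m$ is the all-one matrix of order $m$, and $K_m=I_m-J_m/m$. Further, $\Pi_0=J_h/h$, $\Pi_1=K_h$ and $\Pi(x,y)=x\Pi_0+y\Pi_1$.

(c) Matrix inequalities are in the Loewner order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

(d) $\omega=e^{2\pi\sqrt{-1}/h}$. For a matrix $u$ over $\mathbb Z_h$ and $c\in\mathbb Z_h$, $u^{[c]}$ is the matrix with entries $\omega^{c\,u(\cdot,\cdot)}$.

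**Definition 2.1.** A *setting of type 1* has $n$ units and $h$ blocking factors, indexed by $\mathbb Z_h$, with a common set of $s$ levels. Any two of the factors have incidence matrix $J_s-I_s$.

A design $d$ allots one of $v$ treatments to each unit. Let $r=(r_k)$ be its replication vector, $N_i$ the incidence matrix of the treatments versus factor $i$, and $H=\sum_iN_i$. The design is *binary* if every $N_i$ is a $0,1$ matrix, and *totally binary* if $H$ is.

**Notation 2.2.** Put $Z_i=N_i-r1_s'/s$, $Z=[Z_0\ \cdots\ Z_{h-1}]$, $S=\sum_iZ_i$ and $V=\Pi(\frac1{s-h},\frac1s)\otimes I_s$. Define
$$\Lambda_0=\frac{SS'}{h(s-h)},\qquad \Lambda_1=\frac1sZ(\Pi_1\otimes I_s)Z',\qquad \Lambda=\Lambda_0+\Lambda_1=ZVZ',\qquad \Gamma=V^{1/2}Z'ZV^{1/2}.$$
The eigenvalues of the C-matrix $C_d$ on $1_v^\perp$ are $\mu_1\le\dots\le\mu_{v-1}$, and $\ell_i=t-\mu_i$. The design is *connected* if $\mu_1>0$.

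We have $1_v'Z_i=0$ and $Z_i1_s=0$. Hence $\Lambda1_v=0$, and the non-negative definite matrices $\Lambda_0,\Lambda_1$ have ranks at most $s-1$ and $(h-1)(s-1)$ respectively.

**Definition 2.2.** The *overlap* of $d$ is
$$x(d)=\frac{\operatorname{tr}\Lambda_0}{s-1}=\frac{\operatorname{tr}SS'}{h(s-h)(s-1)}.$$

Up to a factor $1+O(1/s)$, this is the variance of the entries in a row of $H$, averaged over the rows. If $d$ is equireplicate, each row of $H$ consists of non-negative integers with sum $s-1$. In that case $x(d)\ge1/(s-h)$, with equality exactly when $d$ is totally binary.

**Lemma 2.1.** Let $g(z)=\frac hs(z-z^2/s)$. In a setting of type 1 the following hold.

(a) $C_d=\operatorname{diag}(r)-rr'/n-\Lambda$.

(b) $\Lambda(k,k)=g(r_k)+e_k$ with $e_k\ge0$. The sum $e=\sum_ke_k$ satisfies $e\ge h(1-1/s)\,x(d)$, with equality if $d$ is binary.

(c) If $d$ is equireplicate, the $\ell_i$ consist of $h-1$ zeros and the eigenvalues of $\Gamma$ on $\mathbb R^h\otimes1_s^\perp$.

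**Proof :** Part (a) is in Lemma 4.1 of Bagchi and Bagchi (2020). It holds because, after eliminating the mean, the blocking factors have information matrix $(sI_h-J_h)\otimes K_s$, of which $V$ is a g-inverse.

For (b), write $\Lambda=\frac1s\sum_iZ_iZ_i'+\frac1{s(s-h)}SS'$. The $k$th diagonal entry of $Z_iZ_i'$ is $\sum_wN_i(k,w)^2-r_k^2/s$. This is at least $r_k-r_k^2/s$, with equality for a binary design.

For (c), note that $C_d=tK_v-\Lambda$, and that $\Lambda$ and $\Gamma$ have the same non-zero eigenvalues. $\Box$

**Cyclotomy :** Let $F$ be a finite field of order $m\equiv1\pmod h$. Fix a homomorphism $\operatorname{ind}$ from $F^*$ onto $\mathbb Z_h$. For $j,c\in\mathbb Z_h$ with $c\ne0$, let $L_j$ and $X_c$ be the $F\times F$ matrices with zero diagonal and off-diagonal entries
$$L_j(z,w)=\begin{cases}1&\text{if }\operatorname{ind}(w-z)=j,\\0&\text{otherwise,}\end{cases}\qquad X_c(z,w)=\omega^{-c\operatorname{ind}(w-z)}.$$
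The additive characters of $F$ diagonalise all the $X_c$ simultaneously. The eigenvalue at the trivial character is $0$, and the others are Gauss sums of modulus $\sqrt m$. Thus
$$L_j=\frac1h\Big(J_m-I_m+\sum_{c\ne0}\omega^{cj}X_c\Big),\qquad X_c^*X_c=mK_m.\tag{2.1}$$

The next lemma is well known. Its use in design theory goes back to Wilson (1972).

**Lemma 2.2.** Let $m$ be large in terms of $h$. For any distinct $\pi_i\in F$ and any $j_i\in\mathbb Z_h$ $(i\in\mathbb Z_h)$, there is $\sigma\in F$ with $\operatorname{ind}(\sigma+\pi_i)=j_i$ for all $i$.

**Proof :** With $\chi=\omega^{\operatorname{ind}}$, the number of solutions is
$$h^{-h}\sum_{k\in\{0,\dots,h-1\}^h}\omega^{-\sum_i k_ij_i}\sum_{\sigma\notin\{-\pi_i\}}\chi\Big(\prod_i(\sigma+\pi_i)^{k_i}\Big).$$
The inner sum is $m-h$ for $k=0$. Weil's bound [Lidl and Niederreiter (1997), Theorem 5.41] states that $|\sum_{\sigma\in F}\chi(f(\sigma))|\le(\nu-1)\sqrt m$ for a monic polynomial $f$ which has $\nu$ distinct roots and is not an $h$th power. So every other inner sum has modulus at most $(h-1)\sqrt m+h$. $\Box$

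**Definition 2.3.** Let $|F|=s$ and let $\pi_i\in F$, $i\in\mathbb Z_h$, be distinct. The associated *cyclotomic setting* has units $(a,b)\in F^*\times F$, and factor $i$ has level $b+a\pi_i$ on $(a,b)$. We call it a *subfield setting* if all $\pi_i$ lie in $F_0^*$ for a proper subfield $F_0$ of order $q\equiv1\pmod h$.

Two distinct levels of two distinct factors determine a unique unit, while equal levels never occur together. So these settings are of type 1. Subfield settings exist for all $s=q^\nu$ with $\nu\ge2$ and $q\equiv1\pmod h$ a prime power.

**The design $d_1^*$ :** Choose $\sigma$ with $\operatorname{ind}(\sigma+\pi_i)=i$ for all $i$, and allot the treatment $(\operatorname{ind}a,\ b-\sigma a)$ to the unit $(a,b)$. After relabelling $(a,b)$ as $(a,b-\sigma a)$, this is the design of Bagchi and Bagchi (2020) with coset representatives $\sigma+\pi_i$. By Lemma 2.2, every large cyclotomic setting contains it.

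The $(j,i)$ block of $[N_0\ \cdots\ N_{h-1}]$ is $L_{i+j}$. From (2.1) we get $Z'Z=\Pi(1,s)\otimes K_s$. Lemma 2.1(c) now recovers the spectrum found in that paper: the numbers $\ell_i^*$ of $d_1^*$ are
$$1\quad\big((h-1)(s-1)\text{ times}\big),\qquad \frac1{s-h}\quad(s-1\text{ times}),\qquad 0\quad(h-1\text{ times}).\tag{2.2}$$

## 3 Optimality tools

**Definition 3.1.** For a connected design and $-1\le p\le\infty$, let
$$\phi_p(d)=\Big(\frac1{v-1}\sum_i\mu_i^{-p}\Big)^{-1/p}.$$
Here $\phi_0$ is the geometric mean and $\phi_\infty=\mu_1$. A design is *$\phi_p$-optimal* in a class if it maximises $\phi_p$ there.

The values $p=0,1,\infty$ give D-, A- and E-optimality. An *M-optimal* design minimises $\sum f(\mu_i)$ for every non-increasing convex $f$, and is therefore $\phi_p$-optimal for all $p$.

**Notation 3.1.** (a) $\phi_p^*$ is the value of $\phi_p$ computed from (2.2). In particular, $\phi_\infty^*=t-1$.

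(b) $\delta=r-t1_v$, $\ D_1=\sum_i(\ell_i-\ell_i^*)$ and $D_2=\sum_i(\ell_i^2-\ell_i^{*2})$.

(c) For $0<p<\infty$,
$$G_p(x)=px-\frac{(p+1)h}{2(h-1)}x^2,\qquad x_p=\frac{p}{p+1}\cdot\frac{h-1}h,\qquad \gamma_p=G_p(x_p)=\frac{p^2(h-1)}{2(p+1)h}.$$
The concave quadratic $G_p$ has its maximum at $x_p$.

(d) $Q(x)=x^2+(h-1)\big(1-\frac x{h-1}\big)^2-(h-1)$. Thus $G_p(x)=-x-\frac{p+1}2Q(x)$.

By Lemma 2.1, we have $\sum_i\ell_i=\operatorname{tr}\Lambda+\|\delta\|^2/n$ and
$$\operatorname{tr}\Lambda=(s-1)\Big(h-1+\frac1s\Big)-\frac h{s^2}\|\delta\|^2+e.\tag{3.1}$$
Comparison with (2.2) gives
$$D_1=e-\kappa\|\delta\|^2+O(1/s),\qquad\text{where }\ 0\le\kappa=\frac h{s^2}-\frac1n\le\frac h{s^2}.\tag{3.2}$$

For $0<p<\infty$, put $\Psi=\sum_i(\mu_i/t)^{-p}$ and $\rho(z)=(1-z)^{-p}-1-pz$ for $z<1$. The value of $\Psi$ for (2.2) is $\Psi^*=v+O(1)$, and
$$\Psi-\Psi^*=\frac ptD_1+\sum_i\rho(\ell_i/t)-\sum_i\rho(\ell_i^*/t).\tag{3.3}$$

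**Lemma 3.1.** Let $0<p<\infty$. If $D_1=O(1)$ and $\sum_i\ell_i^2=O(s)$, then
$$s\big(\phi_p(d)-\phi_p^*\big)=-\frac{D_1}h-\frac{p+1}2\cdot\frac{D_2}s+o(1).$$

**Proof :** Every $\ell_i/t$ is $O(s^{-1/2})$. So (3.3) gives
$$\Psi-\Psi^*=\frac ptD_1+\frac{p(p+1)}{2t^2}D_2+o(1/s)=O(1/s).$$
Now $\phi_p=t\,(\Psi/(v-1))^{-1/p}$. Between $\Psi$ and $\Psi^*$, the derivative of this function of $\Psi$ is $-(1+o(1))/(ph^2)$. Since $s/t\to h$, the result follows. $\Box$

## 4 Bounds for designs in a setting of type 1

We first deal with the criteria for which total binarity is harmless.

**Theorem 4.1.** For $-1\le p\le0$, the design $d_1^*$ is $\phi_p$-optimal among all connected equireplicate designs in its setting.

**Proof :** Let $f(\mu)=-\mu^{-p}$ if $p<0$, and $f(\mu)=-\log\mu$ if $p=0$. We must minimise $\sum f(\mu_i)$. The function $f$ is convex and decreasing, and $\mu|f'(\mu)|$ is non-decreasing.

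Put $x=x(d)$, $x^*=1/(s-h)$ and $y=\operatorname{tr}\Lambda_1/((h-1)(s-1))$. The compressions of $\Gamma$ to $1_h\otimes1_s^\perp$ and $1_h^\perp\otimes1_s^\perp$ have traces $\operatorname{tr}\Lambda_0$ and $\operatorname{tr}\Lambda_1$. Take orthonormal bases of these two spaces. Apply Jensen's inequality to each diagonal entry of $f(tI-\Gamma)$, and then again within each basis. By Lemma 2.1(c) this gives
$$\sum_if(\mu_i)\ge(h-1)f(t)+(s-1)\big[f(t-x)+(h-1)f(t-y)\big].$$
For $d_1^*$ equality holds, with $(x,y)=(x^*,1)$.

We know that $x\ge x^*$. Also, (3.1) and Lemma 2.1(b) give
$$(h-1)(y-1)\ge-\frac{s-h}s(x-x^*).$$
Put $m_1=t-1$ and $m_2=t-x^*$. Since $s=ht+1$, we have $m_1/m_2=(s-h)/s$. By convexity, the square bracket exceeds its value at $(x^*,1)$ by at least
$$|f'(m_2)|(x-x^*)+|f'(m_1)|(h-1)(y-1)\ge\Big(|f'(m_2)|-\frac{m_1}{m_2}|f'(m_1)|\Big)(x-x^*)\ge0.\qquad\Box$$

The next theorem assumes neither binarity nor equal replication.

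**Theorem 4.2.** Let $d$ be a connected design in a setting of type 1.

(a) Let $0<p<\infty$. If $\phi_p(d)\ge\phi_p^*$, then
$$s\big(\phi_p(d)-\phi_p^*\big)\le G_p(x(d))+o(1)\le\gamma_p+o(1).$$

(b) $\phi_\infty(d)\le t-g(t)=\phi_\infty^*+1/h+O(1/s)$.

**Proof of (a) :** The hypothesis says that $\Psi\le\Psi^*$. The function $\rho$ is convex, $\rho(0)=\rho'(0)=0$, and $\rho''$ is bounded away from zero on $[-1,1)$. So there is $c_p>0$ with
$$\rho(z)\ge c_p\min(z^2,|z|),\qquad z<1.\tag{4.1}$$

*Step 1: a crude bound on $\delta$.* Let $\xi_i\in1_v^\perp$ be orthonormal eigenvectors of $C_d$ for the $\mu_i$. Then $\sum_i\xi_i(k)^2=1-1/v$ and $\sum_i\mu_i\xi_i(k)^2=C_d(k,k)\le r_k$. Jensen's inequality gives
$$\sum_i\xi_i(k)^2(\mu_i/t)^{-p}\ge(1-1/v)^{p+1}(r_k/t)^{-p}.$$
Summing over $k$, we obtain $\sum_k(r_k/t)^{-p}\le v+O(1)$. As $\sum_k\delta_k=0$, this means that $\sum_k\rho(-\delta_k/t)=O(1)$. By (4.1), $\max_k|\delta_k|=O(s)$ and $\|\delta\|^2=O(s^2)$.

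*Step 2: a bound on the $\ell_i$.* By (3.2) we now have $D_1=e+O(1)$. The last sum in (3.3) is $O(1/s)$. Therefore
$$\frac pt\,e+\sum_i\rho(\ell_i/t)=O(1/s).$$
All terms on the left are non-negative. Hence $e=O(1)$ and, by (4.1), $\sum_i\ell_i^2=O(s)$. In particular Lemma 3.1 applies. Also $x=x(d)=O(1)$, by Lemma 2.1(b).

*Step 3: estimation of $D_1$.* The matrix $tK_v-C_d$ has eigenvalues $0,\ell_1,\dots,\ell_{v-1}$, so the sum of the squares of its entries is $O(s)$. Its $k$th diagonal entry is
$$-\delta_k-t/v+r_k^2/n+g(r_k)+e_k=-\delta_k+O(1).$$
Hence $\|\delta\|^2=O(s)$. Now (3.2) and Lemma 2.1(b) yield
$$D_1\ge hx+O(1/s).\tag{4.2}$$

*Step 4: estimation of $D_2$.* By Lemma 2.1(a),
$$tK_v-C_d=\Lambda+\big(\delta\delta'/n-K_v\operatorname{diag}(\delta)K_v\big).$$
Since $\Lambda\ge0$ and $\Lambda K_v=\Lambda$, squaring and taking traces gives
$$\sum_i\ell_i^2\ge\operatorname{tr}\Lambda^2-2\sum_k\delta_k\Lambda(k,k).$$
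As $r_k=O(s)$, we have $g(r_k)-g(t)=O(|\delta_k|/s)$. So
$$\sum_k\delta_k\Lambda(k,k)=\sum_k\delta_k\big(g(r_k)-g(t)\big)+\sum_k\delta_ke_k=O(\|\delta\|^2/s)+O(e\|\delta\|)=O(\sqrt s).$$
Next, $\operatorname{tr}\Lambda_0=(s-1)x$, and (3.1) gives $\operatorname{tr}\Lambda_1=(s-1)(h-1-x)+O(1)$. Using $\operatorname{tr}\Lambda_0\Lambda_1\ge0$ and the bounds on the ranks, we get
$$\operatorname{tr}\Lambda^2\ge\frac{(\operatorname{tr}\Lambda_0)^2}{s-1}+\frac{(\operatorname{tr}\Lambda_1)^2}{(h-1)(s-1)}=s\big(Q(x)+h-1\big)+O(1).$$
Since $\sum_i\ell_i^{*2}=(h-1)s+O(1)$, it follows that $D_2\ge sQ(x)-O(\sqrt s)$. Inserting this and (4.2) in Lemma 3.1 proves (a).

**Proof of (b) :** Choose $k$ with $r_k\le t$. From $C_d\ge\mu_1K_v$ and Lemma 2.1,
$$(1-1/v)\mu_1\le r_k-r_k^2/n-g(r_k)=(1-h/s)r_k+\kappa r_k^2.$$
The right side increases with $r_k$, and equals $(1-1/v)t-g(t)$ at $r_k=t$. Finally, $g(t)=(s-1)(s-t)/s^2=1-1/h+O(1/s)$. $\Box$

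## 5 Construction and optimality of designs with positive overlap

The preceding proof shows what to aim for. We need binary equireplicate designs for which $\Gamma$ is close to $\Pi(x,y)\otimes I_s$, where $x$ is prescribed and $y=1-x/(h-1)$. Compared with $d_1^*$, such a design loses a little in the trace of $C_d$, but has its eigenvalues closer together.

### 5.1 The construction

The incidence matrices will be built from blocks $L_j$. The following lemma, proved in the Appendix, tells us how to arrange the blocks.

**Lemma 5.1.** Let $0\le x\le1$, $y=1-x/(h-1)$ and $\epsilon>0$. For every sufficiently large $m$ there is a matrix $u$ over $\mathbb Z_h$, with rows and columns indexed by $\mathbb Z_h\times\{1,\dots,m\}$, having the following property. For all complex $\zeta_c$ with $|\zeta_c|\le1$, the matrix $Y=\sum_{c\ne0}\zeta_cu^{[c]}$ satisfies
$$Y^*Y\le h^2m\;\Pi(x+\epsilon,y+\epsilon)\otimes I_m.$$

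**Theorem 5.1.** Let $x,y,\epsilon$ be as above. For all sufficiently large $s$, every subfield setting contains a binary equireplicate design with
$$\Gamma\le\Pi(x+2\epsilon,y+2\epsilon)\otimes I_s.$$

**Proof :** Let $s=q^\nu$. Let $F_1$ and $F_2$ be extensions of $F_0$ of orders $s_1=q^{\lfloor\nu/2\rfloor}$ and $s_2=q^{\lceil\nu/2\rceil}$, each with its own function $\operatorname{ind}$. Note that $s^{1/3}\le s_1\le s^{1/2}\le s_2$.

Identify $F$ with $F_1\oplus F_2$ as a vector space over $F_0$. Since $\pi_i\in F_0$, the level of factor $i$ on the unit $(a,b)=((a_1,a_2),(b_1,b_2))$ is
$$(b_1+a_1\pi_i,\ b_2+a_2\pi_i).$$

Take $u$ from Lemma 5.1 with $m=s_1$, and index its rows and columns by $\mathbb Z_h\times F_1$. For every $(j,a_1,b_1)\in\mathbb Z_h\times F_1\times F_1$, use Lemma 2.2 in $F_2$ to choose $\sigma=\sigma(j,a_1,b_1)\in F_2$ with
$$\operatorname{ind}(\sigma+\pi_i)=u\big((j,b_1),\,(i,\ b_1+a_1\pi_i)\big)-j\qquad\text{for all }i.\tag{5.1}$$

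**The design :** The set of treatments is $\mathbb Z_h\times F_1\times F_2$. The unit $(a,b)$ receives

(i) the treatment $\big(j,\ b_1,\ b_2-\sigma(j,a_1,b_1)a_2\big)$ with $j=\operatorname{ind}a_2$, if $a_2\ne0$;

(ii) the treatment $(\operatorname{ind}a_1,\ b_1,\ b_2)$, if $a_2=0$ (so that $a_1\ne0$).

**Computation of the incidence matrices :** Fix a treatment $(j,b_1,z)$ and a factor $i$. The units of kind (i) receiving this treatment correspond to the pairs $(a_1,a_2)$ with $a_1\in F_1$ and $\operatorname{ind}a_2=j$. Such a unit has level
$$(w_1,w_2)=\big(b_1+a_1\pi_i,\ z+(\sigma+\pi_i)a_2\big).$$
As $\pi_i\ne0$, each $w_1\in F_1$ arises from exactly one $a_1$. For this $a_1$, (5.1) shows that $w_2-z$ runs exactly once through the elements of index $u((j,b_1),(i,w_1))$.

The units of kind (ii) receiving this treatment have the levels $(b_1+a_1\pi_i,z)$ with $\operatorname{ind}a_1=j$. These are distinct. They also differ from the preceding levels, which have $w_2\ne z$. So the design is binary, and every treatment has replication
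$$s_1\frac{s_2-1}h+\frac{s_1-1}h=t.$$

Let $B$ be the matrix of order $hs_1$ whose $(j,i)$ block is the matrix $L_{j+\operatorname{ind}\pi_i}$ of $F_1$. We have shown that $[N_0\ \cdots\ N_{h-1}]$ is obtained by replacing each entry $k$ of $u$ with the matrix $L_k$ of $F_2$, and then adding $B\otimes I_{s_2}$. Subtracting $(t/s)J_v$ and using (2.1) in $F_2$, we get
$$Z=Z^\circ+\Big(B-\frac1hJ_{hs_1}\Big)\otimes I_{s_2}+\frac1vJ_v,\qquad\text{where }\ Z^\circ=\frac1h\sum_{c\ne0}u^{[c]}\otimes X_c.$$

**The bound on $\Gamma$ :** By (2.1) in $F_1$, each block of $B-J_{hs_1}/h$ has norm at most $\sqrt{s_1}$. Hence $\|Z-Z^\circ\|\le h\sqrt{s_1}+1=O(s^{1/4})$.

Diagonalise the $X_c$ by the additive characters of $F_2$. This turns $Z^\circ$ into a direct sum of matrices $(\sqrt{s_2}/h)Y$, with $Y$ as in Lemma 5.1. Therefore $Z^{\circ*}Z^\circ\le s\,\Pi(x+\epsilon,y+\epsilon)\otimes I_s$, and so
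$$Z'Z\le s\,\Pi(x+\epsilon,y+\epsilon)\otimes I_s+O(s^{3/4})I_v.$$
Multiplying on both sides by $V^{1/2}$ completes the proof. $\Box$

### 5.2 The optimal designs

**Theorem 5.2.** Fix $h\ge2$ and let $s\to\infty$ through subfield settings. Let $\mathcal D$ be any class of connected designs which contains all the connected binary equireplicate ones. (For instance, $\mathcal D$ may consist of all connected designs.)

(a) For $0<p<\infty$,
$$\max_{d\in\mathcal D}\phi_p(d)=\phi_p(d_1^*)+\Big(\frac{p^2(h-1)}{2(p+1)h}+o(1)\Big)\frac1s.$$

(b) For $0<p<\infty$, every design $d$ which is $\phi_p$-optimal in $\mathcal D$ satisfies
$$x(d)=\frac p{p+1}\cdot\frac{h-1}h+o(1).$$

(c) $\displaystyle\max_{d\in\mathcal D}\phi_\infty(d)=\phi_\infty(d_1^*)+\frac1h+o(1)$.

**Proof :** The upper bounds in (a) and (c) come from Theorem 4.2.

For the lower bound in (a), fix $0<\epsilon<1$ and take the design $d$ of Theorem 5.1 with $x=x_p$. By Lemma 2.1(c) its $\ell_i$ are bounded, so it is connected for large $s$. Compressing $\Gamma$ to $1_h\otimes1_s^\perp$ gives $x(d)\le x_p+2\epsilon$. As $d$ is binary and equireplicate, (3.2) and Lemma 2.1(b) give
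$$D_1=hx(d)+o(1)\le h(x_p+2\epsilon)+o(1).$$
Eigenvalues are monotone in the Loewner order, and $\Gamma\ge0$. So, with $y=1-x_p/(h-1)$,
$$\sum_i\ell_i^2\le s\big[(x_p+2\epsilon)^2+(h-1)(y+2\epsilon)^2\big].$$
Thus $D_2/s\le Q(x_p)+O(\epsilon)+o(1)$. Lemma 3.1 yields $s(\phi_p(d)-\phi_p^*)\ge\gamma_p-O(\epsilon)-o(1)$. Since $\epsilon$ is arbitrary, (a) follows.

If $d$ is optimal, then (a) and Theorem 4.2(a) give $G_p(x(d))\ge\gamma_p-o(1)$. But
$$G_p(x)=\gamma_p-\frac{(p+1)h}{2(h-1)}(x-x_p)^2.$$
This proves (b).

For (c), take $x=1-1/h$ in Theorem 5.1. Then $y=x$, and so $\mu_1\ge t-1+1/h-2\epsilon$. $\Box$

**Corollary 5.1.** Fix $h\ge2$ and $-1\le p\le\infty$. In every sufficiently large subfield setting, $d_1^*$ is $\phi_p$-optimal in the equireplicate class if and only if $p\le0$. Moreover, no class $\mathcal D$ as above contains an M-optimal design.

**Proof :** The first statement combines Theorems 4.1 and 5.2. An M-optimal design would be both $\phi_1$- and $\phi_2$-optimal. This contradicts Theorem 5.2(b), since $x_1\ne x_2$. $\Box$

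### 5.3 An explicit example

For the E-criterion and $h=2$, the improvement already appears in small cases, and no subfield is needed.

Let $s\equiv3\pmod4$ be a prime power with $s\ge11$, and let $(\pi_0,\pi_1)=(0,1)$. The setting is an $s\times s$ square with empty diagonal. Choose a non-zero square $\sigma_0$ and a non-square $\sigma_1$ such that $\sigma_0+1$ and $\sigma_1+1$ are non-zero squares. By the classical cyclotomic numbers of order two, there are $(s-3)/4$ choices for each. To the cell in row $b$ and column $b+a$, allot the treatment $(j,\ b-\sigma_ja)$, where $j=\operatorname{ind}a$. Then
$$[N_0\ N_1]=\begin{bmatrix}L_0&L_0\\L_0&L_1\end{bmatrix}.$$

On a non-trivial additive character, $Z$ acts as $A=\begin{bmatrix}\alpha&\alpha\\\alpha&\bar\alpha\end{bmatrix}$ with $\alpha=(-1\pm\sqrt{-s})/2$. A direct computation gives
$$\det\big(A^*A-\ell(sI_2-J_2)\big)=s\Big[(s-2)\ell^2-s\ell+\frac{s+1}4\Big].$$
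By Lemma 2.1(c), the eigenvalues $\mu_i$ are $t$ (once) and
$$t-\frac{s\pm\sqrt{s+2}}{2(s-2)}\qquad(s-1\text{ times each}).$$
All of them exceed $t-1$. For $s=11$ we may take $\sigma_0=3$ and $\sigma_1=2$. This gives $\mu_1\approx4.19$, against $4$ for $d_1^*$. As $s\to\infty$, these designs attain the bound of Theorem 4.2(b) up to $o(1)$.

**Remark 5.1:** Although $d_1^*$ need not be optimal, it is highly efficient. By Theorem 4.2, its A-efficiency among all connected designs is at least $1-(h-1+o(1))/(4s^2)$, and its E-efficiency is at least $1-(1+o(1))/s$. By Theorem 5.2, neither bound can be improved.

**Remark 5.2:** Theorem 4.2 holds in every setting of type 1, but the construction in Theorem 5.1 needs a subfield. Apart from Section 5.3, we have not shown that the bounds are attained in other settings, such as those with $s$ prime. Nor do we identify an exactly optimal design for a given $s$ when $p>0$.

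## 6 Appendix

We prove Lemma 5.1. Write $[m]=\{1,\dots,m\}$. The first step is the familiar truncation of a Paley-type matrix.

**Lemma 6.1.** Let $\eta>0$. For every sufficiently large $a$ there is an $a\times a$ matrix $\beta$ over $\mathbb Z_h$ with $\|\beta^{[c]}\|^2\le(1+\eta)a$ for all $c\ne0$.

**Proof :** By the prime number theorem for arithmetic progressions, there is a prime $a'\equiv1\pmod h$ with $a\le a'=a+o(a)$. Over the field of order $a'$, put $\beta(z,w)=-\operatorname{ind}(w-z)$ for $w\ne z$, and $\beta(z,z)=0$. Then $\beta^{[c]}=X_c+I$ has norm at most $\sqrt{a'}+1$. Take an $a\times a$ submatrix. $\Box$

Next we split the positions of a square matrix, in prescribed proportions, into the supports of approximate weighing matrices. The device of placing nearly orthogonal rank-one blocks according to a Latin square is adapted from McFarland (1973) and Kharaghani (1985).

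**Lemma 6.2.** Let $\theta_1,\dots,\theta_\lambda$ be positive rationals with sum $1$, and let $\eta>0$. There are an integer $k$ and a partition $\mathbb Z_k=A_1\cup\dots\cup A_\lambda$ with the following property. For each $l$ and every sufficiently large $M$, there is a matrix $w$ over $\mathbb Z_h$, indexed by $\mathbb Z_k\times[M]$, such that
$$\|W_c\|^2\le(1+\eta)^4\theta_lkM\qquad(c\ne0).$$
Here $W_c$ agrees with $w^{[c]}$ at the positions $((\alpha,\cdot),(\tilde\alpha,\cdot))$ with $\alpha-\tilde\alpha\in A_l$, and is zero elsewhere.

**Proof :** Choose $k$ so that all $k_l=\theta_lk$ are integers large enough for Lemma 6.1. Take any partition with $|A_l|=k_l$.

Fix $l$ and put $M_0=\lceil M/k_l\rceil$. Let $\beta_1$ and $\beta_2$ be matrices from Lemma 6.1, indexed by $A_l$ and $[M_0]$ respectively. On $\mathbb Z_k\times A_l\times[M_0]$ define
$$w\big((\alpha,a,b),(\tilde\alpha,\tilde a,\tilde b)\big)=\beta_1(a,\tau)+\beta_1(\tilde a,\tau)+\beta_2(b,\tilde b)\qquad\text{if }\tau=\alpha-\tilde\alpha\in A_l.$$
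The other entries of $w$ are irrelevant.

Let $P_\tau$ be the permutation matrix of the relation $\alpha-\tilde\alpha=\tau$. Let $E_\tau$ be the $A_l\times A_l$ matrix whose only non-zero entry is a $1$ at $(\tau,\tau)$. Then
$$W_c=\Big[\big(I_k\otimes\beta_1^{[c]}\big)\Big(\sum_{\tau\in A_l}P_\tau\otimes E_\tau\Big)\big(I_k\otimes\beta_1^{[c]}\big)'\Big]\otimes\beta_2^{[c]},$$
where the prime denotes the ordinary transpose. The middle factor is a permutation matrix. So, for large $M$,
$$\|W_c\|^2\le(1+\eta)^3k_l^2M_0\le(1+\eta)^4k_lM.$$
Finally, restrict $A_l\times[M_0]$ to a subset of size $M$. This does not increase the norm. $\Box$

**Proof of Lemma 5.1 :** We have $y+x\sum_{l\ge2}h^{1-l}=1$. So there is $\lambda$ with
$$(y+\epsilon)+(x+\epsilon)\sum_{l=2}^\lambda h^{1-l}>1.$$
We can therefore choose positive rationals $\theta_1,\dots,\theta_\lambda$ with sum $1$, and $\eta>0$, such that
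$$(1+\eta)^5\theta_1\le y+\epsilon,\qquad(1+\eta)^5h^{l-1}\theta_l\le x+\epsilon\quad(2\le l\le\lambda).\tag{6.1}$$
Take $k$ and the $A_l$ from Lemma 6.2. Put $M=\lceil m/(h^{\lambda-1}k)\rceil$ and $m_0=h^{\lambda-1}kM$. For large $m$ we have $m\le m_0\le(1+\eta)m$.

We first define $u$ on the set
$$\Omega=\mathbb Z_h^\lambda\times\mathbb Z_k\times[M],$$
which has $hm_0$ elements $(j_1,\dots,j_\lambda,\alpha,z)$. For each $l$, apply Lemma 6.2 with the set $\mathbb Z_h^{\lambda-l}\times[M]$ in place of $[M]$. This gives matrices $w_l$ and $W_{l,c}$, indexed by the tails $(j_{l+1},\dots,j_\lambda,\alpha,z)$.

Given two elements of $\Omega$, let $l$ be determined by $\alpha-\tilde\alpha\in A_l$. Define the corresponding entry of $u$ to be $j_l+\tilde j_l$ plus the entry of $w_l$ at their tails. With $f_c=(\omega^{cj})_{j\in\mathbb Z_h}$, we then have
$$u^{[c]}=\sum_{l=1}^\lambda T_{l,c},\qquad T_{l,c}=J_h^{\otimes(l-1)}\otimes f_cf_c'\otimes W_{l,c}.$$
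Moreover,
$$\|T_{l,c}\|^2\le h^{2l}(1+\eta)^4\theta_lk\,h^{\lambda-l}M\le h^2m\,(1+\eta)^5h^{l-1}\theta_l.\tag{6.2}$$

For $c\ne0$, let $\mathcal V_{l,c}$ be the space of all vectors $1_h^{\otimes(l-1)}\otimes f_c\otimes\xi$ in $\mathbb C^\Omega$. The vectors $1_h,f_1,\dots,f_{h-1}$ are mutually orthogonal, and hence so are these spaces. The range of $T_{l,c}$ lies in $\mathcal V_{l,c}$, and that of $T_{l,c}^*$ lies in $\mathcal V_{l,-c}$. Writing $P_{l,c}$ for the orthogonal projection onto $\mathcal V_{l,c}$, we obtain
$$Y^*Y=\sum_{l,c}|\zeta_c|^2\,T_{l,c}^*T_{l,c}\le\sum_{l,c}\|T_{l,c}\|^2P_{l,-c}.$$
The projections with $l=1$ add up to $\Pi_1\otimes I_{m_0}$. Those with $l\ge2$ add up to at most $\Pi_0\otimes I_{m_0}$. By (6.1) and (6.2),
$$Y^*Y\le h^2m\;\Pi(x+\epsilon,y+\epsilon)\otimes I_{m_0}.$$

Now write $\Omega=\mathbb Z_h\times[m_0]$, with $j_1$ as the first coordinate, and keep only the rows and columns in $\mathbb Z_h\times[m]$. Deleting rows of $Y$ decreases $Y^*Y$, and deleting columns replaces it by a principal submatrix. The required inequality follows. $\Box$
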